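# Near-Optimal Assortment and Procurement on Dual-Mode Content Platforms with Periodic Billing and Title-Level Licensing

Claude

*Autonomous unpublished manuscript*

## Abstract

A platform with an ad-supported mode and a subscription mode must decide what to show each user type and which content to buy or rent. Iyengar, Ma and Sethuraman proved this problem NP-hard. Their guarantee is informative when purchase costs are small relative to the market. We keep their fluid model and make two changes: users choose a mode anew in each of $M$ billing periods, and a content family may be partly bought and partly rented.

One linear program then yields a policy that earns at least the original NP-hard optimum minus $V/M$. Here $V$ measures potential gross revenue and does not depend on content costs or the catalog. The same bound holds against all schedules with any number of periods. With loss $2V/M+\varepsilon$, the subscription price and a bounded ad load can be optimized as well.

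Unless P = NP, the loss cannot be reduced to $cV/M$ for any $c<1$. If the algorithm must buy or rent each family as a whole, a loss of $V/5$ is unavoidable for every $M$. We also come within $O(1/M)$ of the best history-dependent mechanism for forward-looking users, among mechanisms in which every paid period is worth its price. That bound depends on the largest rental rate.

## 1 Introduction

A title that a platform owns can be shown to every user at no further charge, while a rented title is paid for at each view. The value of owning a title therefore depends on the recommendations, and the best recommendations depend on what is owned. Iyengar, Ma and Sethuraman (2026), henceforth IMS, model this interaction for a platform whose $J$ user types choose between watching ads and subscribing.

IMS prove that profit maximization is NP-hard and give a heuristic with an additive guarantee. Two terms of that guarantee can be as large as the sum of the $2J$ largest purchase costs. They become negligible if the market grows with everything else fixed, but then so does the entire purchase bill. This leaves open how to design a platform that spends a substantial share of its revenue on its library. IMS also leave open the choice of the price and the ad load.

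We show that the computational difficulty comes from two contractual features of the model. A user chooses her mode once for the whole horizon, and a content family is bought or rented as a whole.

Suppose the library holds content worth 60% of the full-horizon fee to some user. If she must commit for the whole horizon, she does not subscribe. If she is billed monthly, the platform may be able to concentrate that content in 60% of the months and collect 60% of the fee. Revenue then responds to the library gradually. Title-level licensing removes the other discontinuity, since the platform can own the first titles of a family and rent the rest.

With infinitely divisible time, these changes convexify the problem. The difficulty is that there are only $M$ periods, while a convexified solution may mix many offers for each type. Averaging two offers can change which users accept ads. We sort the offers by the ad tolerance they require and average only neighbors. A given user is then affected in only a few periods, however large the catalog is.

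### 1.1 Contributions

1. **A guarantee independent of content costs (Theorem 4.4).** With periodic billing and title-level licensing, we compute in polynomial time a policy within $V/M$ of the best schedule. In particular, it earns at least the IMS optimum minus $V/M$. If the set of bought families is given, periodic billing alone suffices.

2. **Endogenous prices (Theorem 4.5).** The price and the ad load can be optimized together with assortments and procurement, at the same rate. We need a cap on the ad load, which is harmless when ad tolerance is bounded.

3. **History-dependent mechanisms (Theorem 4.6).** The rate $1/M$ persists when offers depend on past behavior and users anticipate this. We require each paid period to be worth its price, and the bound involves the largest rental rate.

4. **Matching hardness (Theorems 3.1 and 3.2).** Unless P = NP, the worst-case loss $V/M$ is optimal up to a factor $1-O(M^{-1/2})$, and neither contractual change suffices alone when the buy set must be chosen.

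5. **The value of periodic billing (Proposition 5.1).** If ad-free service can generate positive surplus, one uniform price is profitable once there are enough billing periods. With a single period, no price need be profitable.

### 1.2 Structure of the paper

Section 2 reviews earlier work. Section 3 gives the model and the hardness results, and Section 4 gives the algorithms and their guarantees. Section 5 examines the value of periodic billing, and Section 6 concludes. The rounding procedure and the proofs are in the appendices.

## 2 Related work

**Dual-mode platforms.** The one-period model is due to IMS. We reuse two of their observations: subscribers can be held to zero surplus, and the ad mode then screens through the ratio of clicks to utility (their Lemmas 4.1 and 4.2). Sato (2019), DeValve and Pekeč (2022), and Ichihashi, Jeon and Kim (2026) characterize optimal menus of prices and advertising. Our question is computational, and our menus are coupled across types by a shared library.

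**Assortment optimization.** We describe multinomial logit (MNL) assortment distributions by their choice probabilities, following Gallego, Ratliff and Shebalov (2015) and Sumida et al. (2021). The choice model enters our algorithms only through this description.

**Convexification by time sharing.** Time sharing is known to close duality gaps in nonconvex resource allocation (Yu and Lui 2006; Luo and Zhang 2008). The usual finite bounds come from the Shapley–Folkman lemma (Starr 1969; Aubin and Ekeland 1976; Udell and Boyd 2016) and grow with the number of coupling constraints. With $L$ content families they give an error of order $L/M$. Our rounding removes the factor $L$.

**Hardness of covering.** IMS reduce from the prize-collecting fractional set cover problem of Dinitz and Gupta (2013), which gives hardness of exact optimization. Our first reduction uses the multi-party label cover problem introduced by Feige (1998), in the form stated by Barman, Fawzi and Fermé (2021). Its random subsets of labels are modeled on their partition systems. Our second reduction uses the independent set gap of Dinur and Safra (2005).

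## 3 Model

**Users and content.** Type $j\in[J]$ has mass $\lambda_j>0$, and $\Lambda=\sum_j\lambda_j$. There are $L$ content families, each a pool of exchangeable titles. When shown an assortment $A\subseteq[L]$ with $|A|\le\kappa$, a type-$j$ user picks $\ell\in A$ with probability $\alpha_{j\ell}/(1+\sum_{i\in A}\alpha_{ji})$ and receives utility $u_{j\ell}$. We say that $j$ *likes* $\ell$ if $\alpha_{j\ell}>0$.

A distribution over assortments induces a vector $f$ of choice probabilities, called a *flow*. The set $\mathcal P_j$ of flows is convex and contains $0$, so flows can be scaled down. Write
$$x(f)=\sum_\ell f_\ell\le1,\qquad U_j(f)=\sum_\ell u_{j\ell}f_\ell .$$

**Mode choice.** The subscription price is $p\ge0$ and the ad load is $\sigma\ge0$. Each user has a private ad tolerance $\chi>0$ with distribution function $F_j$. Offered flows $f^a$ and $f^s$ in the two modes, she chooses ads if
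$$U_j(f^a)-\sigma x(f^a)/\chi>(U_j(f^s)-p)_+ .\tag{1}$$
Otherwise she subscribes if $U_j(f^s)\ge p$, and stays out if not. Let $P^a$ and $P^s$ be the probabilities of the two modes. An ad user generates revenue $r_j\sigma x(f^a)$, and a subscriber pays $p$.

**The one-period problem.** In IMS, the platform chooses two flows per type and a buy set $S$. A family $\ell\in S$ costs $\eta_\ell\ge0$ times its largest flow over types and modes. Any other family costs $\gamma_\ell\ge0$ per unit consumed. We write $R(S)$ for the best profit with buy set $S$, and $R^\star=\max_SR(S)$.

**Billing periods and calendars.** Divide a horizon of length one into $M$ equal periods, so that one period of subscription costs $p/M$. As in IMS, consumption is identified with its expectation.

An *offer* is a triple $o=(f^a,f^s,g)\in\mathcal P_j\times\mathcal P_j\times[0,1]^L$. It sets aside $g_\ell/M$ owned titles of family $\ell$ for the period, and any further consumption is rented. Its margins and value are
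$$m^a=r_j\sigma x(f^a)-\gamma\cdot(f^a-g)_+,\qquad m^s=p-\gamma\cdot(f^s-g)_+,$$
$$\operatorname{val}_j(o)=P^am^a+P^sm^s .$$

A *calendar* assigns an offer $o_{jt}$ to each type and period. Users apply (1) in every period. This is optimal even for forward-looking users, because later offers do not depend on their choices. Owned titles are shared among users, but none is set aside twice for the same type. Profit is therefore
$$\sum_j\frac{\lambda_j}{M}\sum_{t=1}^M\operatorname{val}_j(o_{jt})-\sum_\ell\eta_\ell\max_j\frac1M\sum_{t=1}^Mg_{jt\ell}.\tag{2}$$
Let $\mathrm{OPT}_M$ be the supremum of (2), and let $\mathrm{OPT}_\infty=\sup_M\mathrm{OPT}_M$.

A calendar is *family-level* if there are sets $S_t$ such that, for every type,
$$g_{jt\ell}=0\quad(\ell\notin S_t),\qquad g_{jt\ell}\ge\max\{f^a_{jt\ell},f^s_{jt\ell}\}\quad(\ell\in S_t).\tag{3}$$
Define $\mathrm{OPT}_M(S)$ and $\mathrm{OPT}_\infty(S)$ by imposing (3) with all $S_t=S$. Then $\mathrm{OPT}_1(S)=R(S)$. Repeating a one-period policy shows that $R^\star\le\mathrm{OPT}_M$ for every $M$.

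**Mechanisms.** More generally, the platform may buy a library $z\in\mathbb R^L_+$ at cost $\eta\cdot z$ and commit to history-dependent flows. These may depend on a user's type, an initial message from her, her past mode choices, and random coins. We require that subscription be available in a period only if $U_j(f^s)\ge p$.

Users maximize expected total net utility, and follow the optimal strategy that the mechanism recommends when there are several. A user with total consumption $c$ costs $\gamma\cdot(c-z)_+$ in rent. Every calendar is a mechanism with at least the same profit. Let $\mathrm{OPT}^{\rm mech}_\infty$ be the supremum of profit over mechanisms with any number of periods.

**Assumption 1.**

(a) Each type likes some family, and $u_{j\ell}>0$ whenever $j$ likes $\ell$.

(b) Each $F_j$ is continuous. The data are rational and include quantiles $0<h_{j1}<\dots<h_{j,M-1}$ with $F_j(h_{jk})=k/M$.

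Piecewise uniform tolerances with rational parameters satisfy (b). We need no bound on their densities.

We measure losses against the revenue scale
$$V=V(\sigma,p)=\sum_j\lambda_j(p+3r_j\sigma).$$
The next two theorems limit what any efficient algorithm can do. Both are proved in Appendix B.

**Theorem 3.1.** *Fix $M\ge1$, a rational $\delta\in(0,1)$, and $\varepsilon>0$. Among instances with $\kappa=1$, $r_j=0$, $p=1$ and $V\le1+2/(\delta M)$, it is NP-hard to distinguish the following cases.*

- *$R^\star\ge(1-\delta)/M$.*
- *Every $M$-period mechanism, at any price and ad load, earns at most $\varepsilon$.*

Take $\delta$ of order $M^{-1/2}$. Unless P = NP, a polynomial-time algorithm for calendars must then lose $(1-O(M^{-1/2}))V/M$ against $R^\star$ on some instances. Taking $\varepsilon$ small rules out every constant multiplicative guarantee for fixed $M$. The case $M=1$ shows that title-level licensing alone does not make the problem easy.

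**Theorem 3.2.** *Unless P = NP, no polynomial-time algorithm always finds, at the given prices, a family-level calendar with profit at least $R^\star-V/5$. This holds even if it chooses the number of periods and changes $S_t$ between periods, and even if $r_j=0$ and $\kappa=L$.*

## 4 Our approach

We group offers into convex classes and let a linear program divide time among the classes. We then round the time shares to whole periods. We drop the index $j$ when discussing a single type. Proofs are in Appendix C.

The following description of flows is known (Gallego et al. 2015; Sumida et al. 2021).

**Lemma 4.1.** *A vector $f$ lies in $\mathcal P$ if and only if some $f_0$ satisfies*
$$f_0+x(f)=1,\qquad0\le f_\ell\le\alpha_\ell f_0,\qquad\sum_{\ell:\alpha_\ell>0}f_\ell/\alpha_\ell\le\kappa f_0 .$$
*An assortment distribution inducing $f$ can be found in polynomial time.*

**Classes of offers.** Attach two numbers $b,d\ge0$ to an offer. They represent a base margin and the extra margin earned on an ad user. For $k=1,\dots,M-1$, put $q_k=1-k/M$. Define the following sets of points $w=(f^a,f^s,g,b,d)$.

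| Class | Constraints | Score |
|---|---|---|
| $Q^{\rm sub}$ | $f^a=0,\ d=0,\ U(f^s)=p,\ b\le m^s$ | $b$ |
| $Q^{\rm dual}_k$ | $U(f^s)=p,\ b\le m^s,\ b+d\le m^a,\ \sigma x(f^a)\le h_kU(f^a)$ | $b+q_kd$ |
| $Q^{\rm ad}_k$ | $f^s=0,\ b=0,\ d\le m^a,\ \sigma x(f^a)\le h_kU(f^a)$ | $q_kd$ |

The margins are concave and piecewise linear. By Lemma 4.1, each class is thus a polytope described by $O(L)$ variables and constraints. The dual and ad classes grow with $k$.

Give class $c$ of type $j$ a time share $\tau_{jc}$, and consider
$$\begin{aligned}\mathrm{LP}=\max\ &\sum_j\lambda_j\sum_c\operatorname{score}_c(w_{jc})-\eta\cdot z\\
\text{s.t. }\ &w_{jc}\in\tau_{jc}Q_{jc},\quad\tau_{jc}\ge0,\quad\sum_c\tau_{jc}\le1,\quad\sum_cg_{jc}\le z.\end{aligned}\tag{4}$$
The condition $w\in\tau Q$ is imposed by multiplying the constant terms in the description of $Q$ by $\tau$. An empty class forces $\tau=0$. Hence (4) is a linear program with $O(JLM)$ variables and constraints.

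**Lemma 4.2.** *(a) The value of an offer is at least the score of any class point that contains it. (b) $\mathrm{OPT}_\infty\le\mathrm{LP}+\sum_j\lambda_jr_j\sigma/M$.*

**Lemma 4.3.** *The algorithm of Appendix A returns an $M$-period calendar with profit at least $\mathrm{LP}-\sum_j\lambda_j(p+2r_j\sigma)/M$.*

**Theorem 4.4.** *Under Assumption 1, in time polynomial in the input size and $M$, one can compute an $M$-period calendar whose profit $\Pi$ satisfies*
$$\Pi\ \ge\ \mathrm{OPT}_\infty-\frac VM\ \ge\ R^\star-\frac VM .$$
*For any given $S$, one can likewise compute a family-level calendar with buy set $S$ and profit at least $\mathrm{OPT}_\infty(S)-V/M\ge R(S)-V/M$.*

The loss per user is at most $(p+3r_j\sigma)/M$, whatever the costs, the catalog and the number of types. For example, with 36 monthly periods and no ad revenue, it is under 3% of the fees that the whole market could pay.

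The IMS guarantee improves with market size and ours improves with $M$, so neither implies the other. A platform can run both methods and keep the better result.

Program (4) also supplies a buying rule. Let $\mu_{j\ell}\ge0$ be the multiplier of $\sum_cg_{jc\ell}\le z_\ell$. Duality gives $\sum_j\mu_{j\ell}\le\eta_\ell$, with equality when $z_\ell>0$. A family is bought until the types' combined value for one more title equals its price, as in Samuelson's (1954) condition for public goods.

**Prices.** The same program can be run over a grid of prices.

**Theorem 4.5.** *Under Assumption 1, given caps $\bar\sigma,\bar p$ and $\varepsilon>0$, one can compute prices and an $M$-period calendar whose profit is at least*
$$\mathrm{OPT}_\infty(\sigma,p)-2V(\sigma,p)/M-\varepsilon\qquad\text{for all }\sigma\le\bar\sigma,\ p\le\bar p .$$
*The running time is polynomial in the input size, $M$ and $\log(1/\varepsilon)$.*

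The cap $\bar p=\max u_{j\ell}$ loses nothing, since nobody subscribes at or above it. If all tolerances are at most $\bar\chi$, the cap $\bar\sigma=\bar\chi\max u_{j\ell}$ loses nothing for the analogous reason.

**History dependence.** A mechanism can screen ad tolerance more finely than a calendar. A second linear program competes with this larger class. Write $\gamma_{\max}=\max_\ell\gamma_\ell$.

**Theorem 4.6.** *Under Assumption 1, at given prices and in time polynomial in the input size and $M$, one can compute an $M$-period mechanism with profit at least*
$$\mathrm{OPT}^{\rm mech}_\infty-\frac6M\sum_j\lambda_j\bigl(\max\{p,r_j\sigma\}+\gamma_{\max}\bigr).$$
*Each user picks one of fewer than $M$ plans, consisting of ad periods followed by subscription periods, and may leave at any time.*

## 5 The value of periodic billing

Periodic billing can also raise profit, because the length of a subscription acts as a personalized price. The largest surplus that ad-free service can generate is
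$$W^\star=\max_{z\ge0,\ f^j\in\mathcal P_j}\ \sum_j\lambda_j\bigl[U_j(f^j)-\gamma\cdot(f^j-z)_+\bigr]-\eta\cdot z .$$
Let $\overline U=\max_j\max_{f\in\mathcal P_j}U_j(f)$. Let $\underline U$ be the least utility that any type gets from an assortment consisting of one family it likes.

**Proposition 5.1.** *At the price $p=\underline U$ and any ad load,*
$$\mathrm{OPT}_M\ge(\underline U/\overline U)\,W^\star-\Lambda\underline U/M .$$

The fraction $\underline U/\overline U$ does not depend on costs. So whenever $W^\star>0$, the platform is profitable for large enough $M$.

This can fail with one period. Take one family with $\eta=5/2$ and $\gamma=2$, and no ad revenue. Take two unit-mass types with $(\alpha,u)=(1/3,2)$ and $(1,1)$.

With one period and library $z$, the first type contributes at most $\min\{p,2z\}$. The second contributes at most $p$ if $p\le z$, and at most $(2z-p)_+$ otherwise. The total never exceeds $2z$, while the library costs $5z/2$. No price gives a positive profit.

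With two periods, set $p=1/2$ and $z=1/4$. Show the family to the first type in both periods and to the second type in one. Profit is $3/4-5/8=1/8$, which equals $W^\star$.

## 6 Conclusion

With title-level licensing and $M$ billing periods, assortments and procurement can be optimized efficiently up to a loss of $V/M$, and prices can be included at the same rate. The bound holds however expensive content is. Unless P = NP, it is asymptotically sharp in the worst case, and both contractual changes are needed when the buy set must be chosen.

The guarantee is additive, so it says little when the optimal profit is below $V/M$. Our lower bound establishes the coefficient of $p$ in $V$. We do not claim that the coefficient of $r_j\sigma$, or the constant in Theorem 4.6, is optimal. Like IMS, we assume known preferences and fluid consumption. Unknown preferences and periods with few visits remain open.

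## Appendix A. Main solution algorithm

Solve (4). Then carry out the following steps for each type.

1. Represent each class $c$ with $\tau_c>0$ by a time segment of length $M\tau_c$ that carries the point $w_c/\tau_c\in Q_c$.
2. Shorten the $Q^{\rm sub}$ segment to the integer part of its length.
3. Concatenate the dual segments in increasing order of $k$. Remove an initial piece of length less than one, so that the remaining length is an integer. Convert each removed point $(f^a,f^s,g,b,d)\in Q_k^{\rm dual}$ into $(f^a,0,g,0,b+d)\in Q_k^{\rm ad}$.
4. Concatenate the ad segments, including the converted ones, in increasing order of $k$. Pad this chain at its end to the next integer length with the zero point, which takes the largest index present.
5. Cut all three chains into unit intervals. Each interval becomes one period, whose offer is the time average of the offers in the interval. Use the zero offer in any remaining periods.
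6. Convert flows into assortment distributions by Lemma 4.1.

## Appendix B. Proofs of Theorems 3.1 and 3.2

In both constructions $r_j=0$, the given price is $p=1$, and tolerances are uniform on $[1,2]$. Thus $V=\Lambda$, and the profit of a calendar is computable in polynomial time.

### B.1 Proof of Theorem 3.1

We use the following result (Barman et al. 2021, Proposition 3.2 of the arXiv version). An instance consists of a regular $k$-uniform hypergraph with $n$ vertices and edge set $E$, together with maps $\pi_{e,v}:\Sigma\to\Sigma'$ for $v\in e$. For all fixed $k\ge2$ and $\xi>0$, there is a constant-size $\Sigma'$ for which it is NP-hard to distinguish two cases.

- **Yes:** for some labeling $(a_v)$, the $k$ values $\pi_{e,v}(a_v)$ coincide on every edge $e$.
- **No:** under every labeling, at most a fraction $\xi$ of the edges contain two distinct vertices whose values coincide.

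Choose $k$ and $\xi$ with $(2M/\delta)^2(1/k+\xi)\le\varepsilon$. Put $\theta=(1-\delta)/M$ and $A=2\theta/\delta$.

**Construction.** Let $\kappa=1$. Create a family $(v,a)$ for each vertex $v$ and label $a\in\Sigma$, with $\eta=2kA/n$ and $\gamma=4k/\delta$. There are two kinds of types.

- The *anchor* of vertex $v$ has mass $A/n$. It likes every $(v,a)$, with $\alpha=1/(2k-1)$ and $u=2k$.
- The *test* $(e,T)$, for $e\in E$ and $T\subseteq\Sigma'$, has mass $\theta^{|T|}(1-\theta)^{|\Sigma'|-|T|}/|E|$. It likes those $(v,a)$ with $v\in e$ and $\pi_{e,v}(a)\in T$, with $\alpha=1$ and $u=2$.

Omit tests that like nothing. The total mass is at most $1+A\le1+2/(\delta M)$. Every liked singleton assortment gives utility exactly $1$. For every type, renting costs at least $2/\delta$ per unit of utility.

**Yes case.** Buy all families and offer nothing in the ad mode. Show anchor $v$ the family $(v,a_v)$. If the common value on $e$ lies in $T$, show test $(e,T)$ each family $(v,a_v)$, $v\in e$, with probability $1/k$. Show the other tests nothing.

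Every positive flow equals $1/(2k)$, so purchases cost $A$. All anchors subscribe, as does a mass $\theta$ of tests. Hence $R^\star\ge\theta$.

**No case.** Consider any $M$-period mechanism with library $z$ and price $p$. We may assume $0<p\le1$, since otherwise there is no revenue. Put
$$\zeta_{va}=2kz_{va}/p,\qquad Z_v=\sum_a\zeta_{va},\qquad X=\frac1n\sum_v(Z_v-1)_+ .$$
Purchases cost $(pA/n)\sum_vZ_v$.

Fix a user and a sample path. She pays $ps$ for some $s\in\{0,1/M,\dots,1\}$. Let $pH$ be the utility of the titles rented for her, so her rent is at least $(2/\delta)pH$. Let $pW$ be the total utility of the owned titles that she likes. Each paid period is worth its price, so
$$s\le W+H .$$

For anchor $v$ we have $W=Z_v$. Her payment net of rent is therefore at most $p\min\{1,Z_v\}$. The anchors' net payments minus the purchase cost total at most $-pAX$.

For a test, $W$ is $1/k$ times the sum of $\zeta_{va}$ over the families she likes. Write $\zeta=\zeta'+\zeta''$ with $\zeta'_{va}=\zeta_{va}/\max\{1,Z_v\}$, and split $W=W'+W''$ accordingly.

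Suppose $s>0$ and $W'\le(1-\delta/2)/M$. Then $W'\le(1-\delta/2)s$, which gives $s\le(2/\delta)(W''+H)$. So in all cases her payment net of rent is at most
$$p\,\mathbf 1\{W'>(1-\delta/2)/M\}+(2/\delta)\,p\,W'' .$$

Average over a uniform edge $e$ and a set $T$ that contains each element independently with probability $\theta$. Regularity gives $\mathbb EW''=\theta X$. The second term thus averages to $pAX$ and cancels the anchors' deficit. Profit is at most
$$\Pr\{W'>(1-\delta/2)/M\}.$$

Given $e$, we have $W'=\sum_{y\in\Sigma'}\omega_{ey}\mathbf 1\{y\in T\}$, where
$$\omega_{ey}=\frac1k\sum_{v\in e}\ \sum_{a:\pi_{e,v}(a)=y}\zeta'_{va}.$$
Its conditional mean is at most $\theta$, and its conditional variance is at most $\sum_y\omega_{ey}^2$.

Since $\sum_a\zeta'_{va}\le1$, we can label the vertices independently with $\Pr\{a_v=a\}\ge\zeta'_{va}$. Expanding the square gives
$$\sum_y\omega_{ey}^2\le\frac1k+\Pr\{\text{two distinct vertices of }e\text{ have equal values}\}.$$
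The average of the right side over $e$ is at most $1/k+\xi$. The threshold $(1-\delta/2)/M$ exceeds $\theta$ by $\delta/(2M)$. Chebyshev's inequality therefore bounds profit by $(2M/\delta)^2(1/k+\xi)\le\varepsilon$. ∎

### B.2 Proof of Theorem 3.2

Dinur and Safra (2005) prove the following for every $\varepsilon>0$. It is NP-hard to distinguish $n$-vertex graphs with an independent set of size at least $(1/3-\varepsilon)n$ from those with none larger than $(1/9+\varepsilon)n$. By adding a universal vertex, we may assume that no vertex is isolated. Fix a small $\varepsilon$ with $1/\varepsilon$ an integer, and orient the edges arbitrarily.

**Construction.** Put
$$H=\frac n{\varepsilon^2},\qquad G=H^2,\qquad\varphi=\frac1{2nG},\qquad\gamma=\frac{\varepsilon}{nH\varphi},\qquad\eta=\frac{\varepsilon}{n^2G\varphi}.$$
Create families $(e,i)$ for each arc $e$ and $i\in[G]$, all with these costs. Create types $(v,i)$ for each vertex $v$ and $i\in[G]$, each of mass $1/(nG)$. Thus $V=1$. Let $\kappa=L$.

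Type $(v,i)$ has a target flow $\hat f$, defined as follows.

- It puts $H\varphi$ on $(e,i)$ for each arc $e$ leaving $v$.
- It puts $\varphi$ on $(e,i')$ for each arc $e$ entering $v$ and each $i'\in[G]$.

Then $0<x(\hat f)\le1/2$. Set $\alpha_\ell=\hat f_\ell/(1-x(\hat f))$ and $u_\ell=1/x(\hat f)$.

Showing all liked families induces $\hat f$ and gives utility $1$. Omitting any of them gives less. Hence the type subscribes only if $f^s=\hat f$.

**Large independent set.** Let $I$ be independent. Rent the families of arcs leaving $I$, buy the rest, and serve only the types of vertices in $I$. Arcs entering $I$ are bought, so each served user costs at most $n\gamma H\varphi=\varepsilon$ in rent. Flows into bought families are at most $\varphi$, so purchases cost at most $n^2G\eta\varphi=\varepsilon$. Thus $R^\star\ge|I|/n-2\varepsilon$.

**Upper bound.** Take any family-level calendar. For a family $(e,i)$ with $e$ leaving $v$, bound the maximum in (2) from below by the term of type $(v,i)$, and charge that term to this type. The resulting upper bound on profit is an average over periods.

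Fix a period $t$. Ad users never have a positive margin, so only types with $f^s=\hat f$ can contribute positively. Each contributes at most $1/(nG)$. Call an arc *rented* if at least $\varepsilon G$ of its families lie outside $S_t$.

Suppose a rented arc enters $v$. Then each subscriber of a type $(v,i)$ costs at least $\varepsilon G\gamma\varphi=1$ in rent. So $v$ contributes at most $0$.

Suppose instead that an arc $e$ leaving $v$ is not rented. Whenever $(e,i)\in S_t$, serving $(v,i)$ incurs a charge of at least $\eta H\varphi\ge1/(nG)$. So fewer than $\varepsilon G$ types of $v$ contribute positively, and $v$ contributes at most $\varepsilon/n$.

Every arc places one of its endpoints in one of these two cases. The remaining vertices are therefore independent, and each contributes at most $1/n$. Profit is at most $\varepsilon$ plus the independence number divided by $n$.

So $R^\star\ge1/3-3\varepsilon$ in one case, and every family-level calendar earns at most $1/9+2\varepsilon$ in the other. The difference exceeds $1/5$ for small $\varepsilon$. ∎

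## Appendix C. Proofs of the results in Sections 4 and 5

### C.1 Preliminary lemmas

**Proof of Lemma 4.1.** Each single assortment satisfies the constraints, with $f_0$ its no-choice probability. So do mixtures.

Conversely, the constraints force $f_0>0$. The vector with entries $f_\ell/(\alpha_\ell f_0)$, indexed by liked families, lies in the unit cube and has sum at most $\kappa$. It can therefore be written in polynomial time as a convex combination $\sum_A\nu_A\mathbf 1_A$ with $|A|\le\kappa$. Offer $A$ with probability $\nu_Af_0(1+\sum_{\ell\in A}\alpha_\ell)$. These probabilities sum to $f_0+x(f)=1$ and induce $f$. ∎

**Lemma C.1.** *Given an offer $o$, one can scale down its flows, keeping $g$, and choose $b\ge0$ and $d\in[0,r\sigma]$ so that the new offer satisfies the following.*

1. *Either $U(f^s)=p$ and $b=m^s$, or $f^s=0$ and $b=0$.*
2. *Either $f^a=0$ and $d=0$, or $d=m^a-b>0$.*
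3. *If $d=0$, then $\operatorname{val}(o)\le b$. If $d>0$, then $\operatorname{val}(o)\le b+(1-F(h))d$, where $h=\sigma x(f^a)/U(f^a)\in(0,\infty)$.*

*Proof.* If $U(f^s)\ge p$, scale $f^s$ down to utility $p$. This does not reduce $m^s$. If the resulting margin is nonnegative, call it $b$. In every other case set $f^s=0$ and $b=0$.

Under the original offer, each user who declines ads yields at most $b$. Hence $\operatorname{val}(o)\le b+P^ad$ with $d=(m^a-b)_+$. If $d=0$, set $f^a=0$. If $d>0$, then $\sigma x(f^a)>0$, and $U(f^a)>0$ by Assumption 1(a). By (1), $P^a\le1-F(h)$. ∎

**Proof of Lemma 4.2.** (a) In $Q^{\rm sub}$, everyone subscribes and yields $m^s\ge b$.

In a dual or ad class, users who decline ads yield at least $b$, and users who accept them yield at least $b+d$. If $f^a=0$, then $b=d=0$ and the claim follows. Otherwise $U(f^a)>0$. Subscription leaves no surplus, so every user with $\chi>h_k$ accepts ads. These users have probability $q_k$.

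(b) Take a calendar with any number of periods and apply Lemma C.1 to each offer. Put $h_0=0$.

Suppose $d=0$ or $h>h_{M-1}$. Set $f^a=0$ and $d=0$. This leaves a point of $Q^{\rm sub}$, or an offer with zero flows that we discard. The score $b$ is at least $\operatorname{val}(o)-r\sigma/M$.

Otherwise $h\in(h_{k-1},h_k]$ for some $k\le M-1$. The point lies in $Q^{\rm dual}_k$ or $Q^{\rm ad}_k$, and $1-F(h)\le q_k+1/M$. Its score is again at least $\operatorname{val}(o)-r\sigma/M$.

Let $\tau_c$ be the fraction of periods placed in class $c$. Let $w_c$ be the sum of their points divided by the total number of periods. By convexity, this solution together with the calendar's library is feasible for (4). Its objective is at least the calendar's profit minus $\sum_j\lambda_jr_j\sigma/M$. ∎

**Proof of Lemma 4.3.** Fix a type. Let the subscription, dual and ad segments in Step 1 have total lengths $\ell_1,\ell_2,\ell_3$, whose sum is at most $M$. The algorithm uses
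$$\lfloor\ell_1\rfloor+\lfloor\ell_2\rfloor+\bigl\lceil\ell_3+\ell_2-\lfloor\ell_2\rfloor\bigr\rceil\le M$$
periods. No step increases the time integral of $g$, so the purchase cost is at most $\eta\cdot z$.

We now bound the loss in the time integral of the score. Step 2 loses at most $p$.

Let $q^*$ be the smallest $q_k$ in the piece removed in Step 3, with $q^*=1$ if nothing is removed. Dual points satisfy $b\le r\sigma$. Conversion lowers the score by $(1-q_k)b$ per unit of time, so Step 3 loses at most $(1-q^*)r\sigma$.

Consider a unit interval of the dual or ad chain, with indices ranging from $k'$ to $k''$. The classes are convex and nested, so its average point lies in class $k''$. Since $d\le r\sigma$, averaging loses at most $(q_{k'}-q_{k''})r\sigma$.

The indices increase along each chain, so these losses telescope. They total at most $q^*r\sigma$ on the remaining dual chain and at most $r\sigma$ on the ad chain.

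The total loss is at most $p+2r\sigma$. Divide by $M$, apply Lemma 4.2(a), and sum over types. ∎

### C.2 Proofs of Theorems 4.4 and 4.5

**Proof of Theorem 4.4.** Combine Lemmas 4.2(b) and 4.3. For a given $S$, add the linear constraints (3) to every class. Scaling flows down and averaging points both preserve these constraints, and the zero point satisfies them. Both lemmas therefore hold with $\mathrm{OPT}_\infty(S)$ in place of $\mathrm{OPT}_\infty$. ∎

**Proof of Theorem 4.5.** We first show that for $\sigma'\le\sigma$ and $p'\le p$,
$$\mathrm{OPT}_\infty(\sigma',p')\ge\mathrm{OPT}_\infty(\sigma,p)-\sum_j\lambda_j\bigl[p-p'+r_j(\sigma-\sigma')\bigr].\tag{5}$$

Apply Lemma C.1 to an offer at $(\sigma,p)$. If then $U(f^s)=p$, scale $f^s$ down to utility $p'$. At the new prices, a user who declines ads yields at least $b-(p-p')$. A user who accepts them yields at least $b+d-r(\sigma-\sigma')$. If $d>0$, every user with $\chi>h$ accepts ads. The library is unchanged, so part 3 of Lemma C.1 gives (5).

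Choose $I$ with $(1+1/M)^{-I}V(\bar\sigma,\bar p)\le\varepsilon$. Let $p'$ range over $0$ and the values $\bar p(1+1/M)^{-i}$ for $0\le i\le I$. Use the analogous grid for $\sigma'$. Solve (4) at every pair, and return the calendar for which the lower bound of Lemma 4.3 is largest.

Rounding any $(\sigma,p)$ down to the grid loses at most $V(\sigma,p)/M+\varepsilon$ by (5). Lemmas 4.2 and 4.3 lose at most $V(\sigma',p')/M\le V(\sigma,p)/M$ more. The grid has polynomial size. ∎

### C.3 Proof of Theorem 4.6

For one type, put $\rho=\max\{p,r\sigma\}$ and $D=\rho+\gamma_{\max}$. If $M\le6$, the empty mechanism meets the bound, so assume $M>6$.

**Plans.** A *plan* is a tuple $w=(\tau^a,\tau^s,f^a,f^s)$ with
$$\tau^a,\tau^s\ge0,\qquad\tau^a+\tau^s\le1,\qquad f^a\in\tau^a\mathcal P,\qquad f^s\in\tau^s\mathcal P,\qquad U(f^s)\ge p\tau^s .$$
Its utility to the user and its profit to the platform are
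$$\Phi(w,\chi)=U(f^a+f^s)-p\tau^s-\sigma x(f^a)/\chi,$$
$$\Psi(w,z)=r\sigma x(f^a)+p\tau^s-\gamma\cdot(f^a+f^s-z)_+ .$$
The function $\Psi$ is concave, takes values in $[-\gamma_{\max},\rho]$, and vanishes at the zero plan.

Call plans $w_1,\dots,w_n$ *self-selecting* at $\chi_1<\dots<\chi_n$ if $\Phi(w_i,\chi_i)\ge\max\{0,\Phi(w_{i'},\chi_i)\}$ for all $i,i'$. We use the following standard single-crossing fact.

$(*)$ *For $\chi\in[\chi_i,\chi_{i+1}]$, one of $w_i,w_{i+1}$ is optimal among these plans and the zero plan.*

To see this, note that utility differences are affine in $1/\chi$. For $i'<i$, the difference $\Phi(w_i,\cdot)-\Phi(w_{i'},\cdot)$ is nonpositive at $\chi_{i'}$ and nonnegative at $\chi_i$. It is therefore nonnegative for $\chi\ge\chi_i$. Symmetrically, $w_{i+1}$ is at least as good as every later plan for $\chi\le\chi_{i+1}$. Finally, $\Phi(w_i,\chi)\ge\Phi(w_i,\chi_i)\ge0$ for $\chi\ge\chi_i$.

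**The program.** Choose $z\ge0$ and, for each type, plans $w_{j1},\dots,w_{j,M-1}$ that are self-selecting at $h_{j1},\dots,h_{j,M-1}$. Maximize
$$\sum_j\frac{\lambda_j}M\sum_{k=2}^{M-1}\min\{\Psi_j(w_{j,k-1},z),\Psi_j(w_{jk},z)\}-\eta\cdot z.\tag{6}$$
By Lemma 4.1, this is a linear program of polynomial size.

**From a mechanism to the program.** Fix any mechanism, its library $z$, and a type. A user's expected times and total flows in the two modes form a plan $w(\chi)$. She can imitate any other tolerance or stay out, so any finite collection of these plans is self-selecting. By Jensen's inequality, she yields expected profit at most $\Psi(w(\chi),z)$.

Put $h_0=0$ and $h_M=\infty$. In each cell between $h_{k-1}$ and $h_k$, choose an interior point $\chi_k$ such that $\psi_k=\Psi(w(\chi_k),z)$ is at least the cell's average profit. Define
$$a_k=\max_{i\le k}\psi_i,\qquad a'_k=\max_{i\ge k}\psi_i .$$
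Keep the indices $k$ with $\psi_k=a_k$ or $\psi_k=a'_k$. Indices $1$ and $M$ are kept.

For $1\le k<M$, let $i\le k<i'$ be the nearest kept indices. Let $w_k$ be whichever of $w(\chi_i)$ and $w(\chi_{i'})$ is better at $h_k$. Applying $(*)$ to the kept plans shows that $w_1,\dots,w_{M-1}$ are self-selecting at $h_1,\dots,h_{M-1}$.

If $\psi_i=a_i$, then $\psi_i=a_k$, because no index in $(i,k]$ is kept. Otherwise $\psi_i=a'_i\ge a'_{k+1}$. A symmetric argument applies to $i'$. Hence $\Psi(w_k,z)\ge\min\{a_k,a'_{k+1}\}$.

For $2\le k\le M-1$, it follows that
$$\begin{aligned}\min\{\Psi(w_{k-1},z),\Psi(w_k,z)\}&\ge\min\{a_{k-1},a'_{k+1}\}\\&\ge\psi_k-(a_k-a_{k-1})-(a'_k-a'_{k+1}).\end{aligned}$$
The subtracted terms sum over $k$ to at most $2D$. Each of the two end cells has average profit at most $\rho$. So the optimum of (6) is at least
$$\mathrm{OPT}^{\rm mech}_\infty-\sum_j\lambda_j(2D_j+2\rho_j)/M .$$

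**From the program to a mechanism.** Put $\beta=1-2/M$. Implement each plan $w$ of an optimal solution in two stages.

1. Offer only the ad mode for $\lceil\beta\tau^aM\rceil$ periods, spreading the total flow $\beta f^a$ evenly over them.
2. Offer only subscription for $\lceil\beta\tau^sM\rceil$ periods. Their total length is $\beta\tau^s+\Delta$ with $0\le\Delta<1/M$. Spread the total flow $\beta f^s+\Delta f^\circ$ evenly over them, where $f^\circ$ is $f^s/\tau^s$ scaled down to utility $p$.

A stage with zero time share is skipped. The two stages use at most $M$ periods, all flows lie in $\mathcal P$, and each paid period is worth its price. The user names a plan at the start, and receives nothing further once she skips a period.

Her cumulative utility is linear in time during the first stage and nondecreasing during the second. So completing the plan or never starting it is optimal. Completion gives exactly $\beta\Phi(w,\chi)$, so her ranking of the plans is unchanged.

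By $(*)$, we can recommend $w_{k-1}$ or $w_k$ to every user in a cell $k\in\{2,\dots,M-1\}$. By concavity, completing $w$ yields the platform at least
$$\Psi(\beta w,z)-\gamma_{\max}/M\ge\Psi(w,z)-(2\rho+\gamma_{\max})/M .$$
Users in the two end cells have total probability $2/M$ and yield at least $-\gamma_{\max}$ each.

The total loss per unit mass is at most $(2D+4\rho+3\gamma_{\max})/M\le6D/M$. ∎

### C.4 Proof of Proposition 5.1

Let $(z,(f^j))$ attain $W^\star$. Put $\beta=\underline U/\overline U$ and $s_j=U_j(f^j)/\overline U\le1$. Ignore types with $s_j=0$.

The vector $\tilde f^j=(\beta/s_j)f^j$ has utility $\underline U$. To induce it, show each liked singleton $\{\ell\}$ with probability
$$\tilde f^j_\ell\,\frac{1+\alpha_{j\ell}}{\alpha_{j\ell}}\le\frac{u_{j\ell}\tilde f^j_\ell}{\underline U}.$$
These probabilities sum to at most one, so $\tilde f^j\in\mathcal P_j$.

Give type $j$ the offer $\bigl(0,\tilde f^j,(\beta/s_j)\min\{f^j,z\}\bigr)$ for $\lfloor Ms_j\rfloor$ periods, and nothing afterwards. Each user subscribes in those periods and pays at least $\beta U_j(f^j)-\underline U/M$. Her rent is at most $\beta\,\gamma\cdot(f^j-z)_+$, and the library needed is at most $\beta z$. Summing over types proves the claim. ∎
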